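# Non-iterative rigid point-set registration at the cost of branch and bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how large a convex program must be to solve least-squares rigid registration with unknown correspondences, in the plane, in space, or from 2D projections of a 3D model. The answer is governed by the *width* $W$ of an instance, which is the number of cells that second-order branch and bound keeps alive at one scale. We construct a linear program whose constraints do not depend on the data, whose size is polynomial in the number of points, $W$ and $\log(1/\varepsilon)$, and which solves every instance of width at most $W$ to accuracy $\varepsilon$. Hence a polynomial-size linear program solves every planar instance to exponential accuracy. With high probability it does the same for 2D/3D registration with arbitrary clutter and Gaussian noise as large as the object. Conversely, for $m$ points and $m^{O(1)}\le W\le m^{c\log m}$, every semidefinite relaxation with accuracy $1/W$ on the instances of width at most $W$ has size $W^{\Omega(1)}$. This bound is unconditional.

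## I. Introduction

Aligning two unlabeled point sets requires finding a pose and a correspondence together. For $X,Y\in\mathbb R^{d\times m}$ the basic problem is

$$\min_{R\in\mathbb{SO}(d),\ P\text{ a permutation matrix}}\|RX-YP\|_F^2. \tag{1}$$

In 2D/3D registration, which arises in X-ray guided interventions, only projections of the posed model are seen, often among unrelated points.

Local methods such as ICP [2] and its variants with soft correspondences [3] depend on their initialization. Branch and bound [4] does not, and with second-order bounds it converges linearly on well-behaved instances [5]. For (1) in the plane, Bhattacharjee, Campbell and Shome [6] recently gave a polynomial-time algorithm.

Khoo and Kapoor [1] proposed a third route, in which one convex program finds pose and correspondence jointly. They asked for tighter relaxations and for guarantees under noise, and suggested that convex relaxation could identify the tractable instances. The tighter relaxation of Maron et al. [7] is exact for generic noiseless data [8]. General stability theory for semidefinite relaxations applies near noiseless data [9]. Away from such data, standard relaxations can fail even when correspondences are known [10].

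We address the question for all relaxations at once. A single linear program, fixed before the data are seen, can do whatever branch and bound does with a given number of live cells. In the worst case, no semidefinite program can be smaller by more than a polynomial. Our polynomials have large degree, so these are results on the power of convex programming and not a practical solver.

### A. Our contributions

**Algorithm.** We give a linear program of size $\mathrm{poly}(n,W,\log(1/\varepsilon))$, for $n$ image points, that solves all instances of width at most $W$ to accuracy $\varepsilon$ (Theorem 1). The obstacle is that there are $\varepsilon^{-\Theta(1)}$ cells, and the constraints cannot know which are alive. We identify cells whose indices agree modulo a prime. We then show that truncating reduced costs makes the resulting collisions harmless.

**Recovery analysis.** Polynomial size suffices for every planar instance of (1) (Corollary 1). With high probability it also suffices in space and for 2D/3D registration, with no smallness condition on the noise relative to the point spacing (Corollary 2).

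**Lower bound.** Polynomial dependence on $W$ is necessary for every semidefinite relaxation (Theorem 2). Thus relaxations of size $\mathrm{poly}(m,\log(1/\varepsilon))$ for all inputs exist in the plane, but not in space and not for 2D/3D registration.

The program uses disjunctive and flow formulations [11], [12], digit expansions [13], and hashing by primes [14]. Its logarithmic dependence on $\varepsilon$ is in the spirit of [15], and the truncation is related to reduced-cost fixing [16]. The lower bound combines the theorem of Lee, Raghavendra and Steurer [17] with a variant of the parametric shortest path recursion of Carstensen [18] and Mulmuley and Shah [19], which Gajjar and Radhakrishnan made planar [20].

Sections II and III give the notation and the problem. Section IV constructs the program and Section V analyzes it. Section VI proves the lower bound. Two lemmas are proved in the appendices.

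## II. Notation

We write $\mathbf 1$ for the all-ones vector and $\|\cdot\|_F$ for the Frobenius norm, which also measures distances between rotations. The set $\Pi^{a\times b}$ consists of the $a\times b$ zero-one matrices with exactly one 1 in each column and at most one in each row. Constants in $O(\cdot)$ and $\mathrm{poly}(\cdot)$ are absolute.

The psd rank $\mathrm{rk}_{\rm psd}(M)$ is the least $s$ such that $M(i,j)=\mathrm{Tr}(A_iB_j)$ for some $s\times s$ matrices $A_i,B_j\succeq0$. It is subadditive, and it is at most 1 for a product of a nonnegative column and a nonnegative row.

## III. Problem statement

Let $d\in\{2,3\}$. An instance consists of a model $X\in\mathbb R^{d\times m}$, orthogonal projections $\Psi_1,\dots,\Psi_N$, and images $\mathcal I_i$ with $n_i\ge m$ columns in the range of $\Psi_i$. Put $n=\sum_in_i$. We study the least-squares form of (REG1) in [1]:

$$F^\star=\min_{R\in\mathbb{SO}(d),\ P_i\in\Pi^{n_i\times m}}F(R,P),\qquad F(R,P)=\sum_{i=1}^N\|\Psi_iRX-\mathcal I_iP_i\|_F^2 .$$

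Problem (1) is the case $N=1$, $\Psi_1=I$, $n=m$.

### A. Relaxations

We use the standard model of extended formulations [17], [21]. Fix $d,m$, the $n_i$ and the $\Psi_i$. A *relaxation of size $s$* consists of:

- an affine section $\mathcal S$ of the $s\times s$ positive semidefinite cone;
- a point $Z(R,P)\in\mathcal S$ for each feasible pair;
- for each instance, an affine objective that equals $F(R,P)$ at every $Z(R,P)$.

Only the objective depends on the point coordinates. The *error* on an instance is $F^\star$ minus the infimum of the objective on $\mathcal S$. The model includes linear programs, the relaxation of [7], and moment hierarchies. It also includes the squared-loss version of `conreg1` in [1], after the usual lifting of a convex quadratic objective.

*Remark.* We do not use the noiseless uniqueness statement [1, Theorem 2], which needs a further hypothesis. Let $c$ be the unit vector along the centroid of $X$, and let $X'$ be the centered model. Then $cc^T\in\mathrm{conv}\,\mathbb{SO}(3)$. If $\Psi_i$ and $\Psi_iX'$ have rank two, the matrix $P_i=\mathbf 1\mathbf 1^T/m+(\Psi_iX')^+\Psi_icc^TX'$ has unit row and column sums and satisfies $\Psi_iXP_i=\Psi_icc^TX$. Its entries are positive on an open set of nearly flat models orthogonal to $c$, which gives a second solution of zero cost.

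### B. Width

Let $f(R)=\min_PF(R,P)$, and define the scale of an instance by

$$\kappa=\max_P\big(\max_RF(R,P)-\min_RF(R,P)\big).$$

For data in the unit ball, $\kappa\le4n$. We exclude the trivial case $\kappa=0$, in which the pose does not affect the cost.

**Definition 1.** The *width* of an instance is the least $W$ such that, for every $h>0$, the set

$$\mathcal N(h)=\{R:\ f(R)\le F^\star+\kappa h^2\}$$

can be covered by $W$ balls of radius $h$.

Second-order branch and bound [5] discards a cell of side $h$ when the value at its center exceeds the best known value by a large constant multiple of $\kappa h^2$. Up to constant factors, $W$ is the largest number of cells that survive at one scale.

## IV. Convex relaxation

The program depends on $W$ and on an accuracy $\varepsilon\in(0,1/2]$.

### A. Coordinates

Encode $P$ by the zero-one vector $x$ that lists the entries of the $P_i$ and the indicators of the unmatched image points. We call such an $x$ a *matching*. It has exactly $n$ ones, so constants are linear functions of $x$. By integrality of bipartite matching polytopes, the convex hull of the matchings has the form $\{x\ge0: Mx=\mathbf 1\}$.

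For $d=2$, let $p=1$ and let $E(\theta)$ be rotation by $\theta$. For $d=3$, let $p=3$ and let $E(\theta)$ be the product of the rotations by $\theta_1,\theta_2,\theta_3$ about the three coordinate axes. The map $E$ is defined on $\mathbb R^p$ and is bi-Lipschitz on $\Omega=[-\frac12,\frac12]^p$. Fix $O(1)$ rotations $R_\alpha$ such that the *charts* $R_\alpha E(\Omega)$ cover $\mathbb{SO}(d)$.

Let the vector $\phi(\theta)$ list $1,\theta_1,\dots,\theta_p$, followed by the nonconstant real trigonometric monomials of degree at most two in each variable. These functions are linearly independent, and their span is invariant under translation. Hence

$$\phi(o+u)=S_o\,\phi(u)$$

for a matrix $S_o$.

Call $T(\theta,x)$ *admissible* if it is a linear function of the matrix $\phi(\theta)x^T$. For a center $z$, let $T^z$ be the linear functional with $T^z(\phi(u)x^T)=T(z+u,x)$. Then

$$T^z(S_oZ)=T^{z+o}(Z). \tag{2}$$

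The cost $F_\alpha(\theta,x)=F(R_\alpha E(\theta),P)$ is admissible. The constant function 1 gives a functional $\mu$, the *mass*, with $\mu(S_oZ)=\mu(Z)$.

### B. Cells

Let $b$ be a sufficiently large constant integer multiple of $n$, and put $h_\ell=b^{-\ell}$. In each chart, subdivide $\Omega$ repeatedly into $b^p$ equal cubes, down to level $L$. A cell of level $\ell$ has side $h_\ell$. The root $\Omega$ has index 0. The children of the cell with index $i$ have indices $b^pi+j$ for $0\le j<b^p$. The offset from the center of a cell to the center of its $j$-th child depends only on $j$ and the level.

Let $\mathcal Y_\ell$ be the set of vectors

$$y=\phi(0)+D\phi(0)u+e,\qquad \|u\|_\infty\le h_\ell/2,\quad\|e\|_\infty\le5h_\ell^2,$$

where $e$ vanishes in the first $p+1$ coordinates. This is a polytope with $O(1)$ vertices. By Taylor's theorem it contains $\phi(u)$ whenever $\|u\|_\infty\le h_\ell/2$. Define

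$$\mathcal K_\ell=\Big\{\sum_{y\text{ vertex of }\mathcal Y_\ell}y\,x_y^T\ :\ x_y\ge0,\ Mx_y=t_y\mathbf 1,\ t_y\ge 0\Big\}.$$

This is the cone generated by the matrices $yx^T$ with $y\in\mathcal Y_\ell$ and $x$ a matching. Its description uses $O(mn)$ variables.

### C. The program

For each chart $\alpha$ and each of the first $Q$ primes $q$, form a layered graph. Level 0 has the single state 0, its root. At levels $1,\dots,L$ the states are the residues modulo $q$. For each $0\le j<b^p$, an arc leads from state $i$ to state $b^pi+j \bmod q$ of the next level. For an arc $a$, let $S_a$ be the matrix $S_o$ of the corresponding offset. The program is

$$
\begin{aligned}
\text{(LP)}\qquad\min\ &\sum_\alpha F_\alpha^0(Z_\alpha)\\
\text{s.t. }\ &Z_a\in\mathcal K_\ell&&\text{for each arc $a$ entering level }\ell,\\
&Z_\alpha=\sum_{a\text{ leaving the root of }(\alpha,q)}S_aZ_a&&\text{for each }\alpha,q,\\
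&\sum_{a\text{ entering }s}Z_a=\sum_{a\text{ leaving }s}S_aZ_a&&\text{for each state $s$ of level }1,\dots,L-1,\\
&\sum_\alpha\mu(Z_\alpha)=1 .
\end{aligned}
$$

We take $L=\lceil C\log(1/\varepsilon)\rceil$ and $Q=\lceil CL^2W^2b^{2p}\log b\rceil$ for a large constant $C$. The $Q$-th prime is $O(Q\log Q)$, so the size is $\mathrm{poly}(n,W,\log(1/\varepsilon))$.

To see that (LP) is a relaxation, write $R=R_\alpha E(\theta)$ with $\theta\in\Omega$. Choose nested cells containing $\theta$, with centers $z_\ell$. For each $q$, their indices trace a path in the graph $(\alpha,q)$. Put $Z_\alpha=\phi(\theta)x^T$, put $\phi(\theta-z_\ell)x^T$ on the $\ell$-th arc of each of these paths, and put zero elsewhere. This point is feasible and has objective $F(R,P)$.

### D. Rounding

For each $q$, the masses $\mu(Z_a)$ of an optimal solution form a unit flow from the roots to level $L$. Decompose it into at most as many paths as there are arcs. The labels $j$ along a path specify a cell of level $L$. Solve the assignment problem at the center of each such cell, and return the best pair found over all paths and all $q$.

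## V. Recovery guarantees

### A. Instances of bounded width

**Theorem 1.** *The program (LP) has size $\mathrm{poly}(n,W,\log(1/\varepsilon))$. On every instance of width at most $W$, its error is at most $\varepsilon\kappa$, and rounding returns a pair with $F(R,P)\le F^\star+\varepsilon\kappa$.*

We prepare the proof with some definitions and a lemma. In each chart put $G=F_\alpha-F^\star$ and $g(\theta)=\min_xG(\theta,x)$. Both are nonnegative for all $\theta\in\mathbb R^p$.

Fix a simplex $\Delta\supseteq[-2,2]^p$ with barycenter 0. We take $b$ large enough that $b^2\ge66n$ and $\Delta/b\subseteq\Omega$.

For each matching $x$, the function $G(\cdot,x)$ is a trigonometric polynomial with oscillation at most $\kappa$. Its nonconstant coefficients about any center are therefore $O(\kappa)$. So there is $K=C_1\kappa$, with an absolute constant $C_1\ge1$, such that

$$|G(z+u,x)-G(z,x)-\nabla G(z,x)\cdot u|\le Kh^2\qquad(h>0,\ u\in h\Delta), \tag{3}$$

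$$|G^z(yx^T)-G(z+u,x)|\le Kh_\ell^2\qquad(y\in\mathcal Y_\ell\text{ with parameter }u). \tag{4}$$

Both estimates remain true if we add to $G$ an admissible function that is affine in $\theta$. Such a function involves only the first $p+1$ coordinates of $y$, and so is evaluated exactly in (4).

Call a cell of side $h$ *live* if it is a root or if it contains a point with $g\le3Kh^2$. The parent of a live cell is live. By Definition 1 and the bi-Lipschitz property of the charts, each level has $O(W)$ live cells.

The lemma replaces the cost on a live cell by a function that is nonnegative and is small for *every* matching.

**Lemma 1.** *To each live cell $C$, with center $z$ and side $h$, one can assign an admissible $T_C$ such that $T_C-G$ is affine in $\theta$, $T_C=G$ at the roots, and the following hold for every matching.*

1. *$\min(G,Kh^2)\le T_C\le G$ on $z+h[-1,1]^p$.*
2. *If $C$ has parent $B$, then $T_C\le T_B$ and $T_C\le65nKh^2$ on $C$.*

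*Proof.* We use induction on the level. Let $C$ be a live child of $B$. The simplex $z+h\Delta$ lies in the region where property 1 holds for $B$. Hence $0\le T_B\le G$ on it.

Let $w_0,\dots,w_p$ be the vertices of this simplex, and let $\lambda_j(\theta)$ be the barycentric coordinates. The cube $z+h[-1,1]^p$ lies in $z+h\Delta/2$, so on that cube

$$\lambda_j\ge\frac1{2(p+1)}\ge\frac18 .$$

Let $\bar T$ be the linearization of $T_B$ in $\theta$ at $z$. By (3), $|\bar T-T_B|\le Kh^2$ on the simplex. Put $\tau_j=\min_x\bar T(w_j,x)\ge-Kh^2$. Linear programming duality gives reduced costs $r_{je}\ge0$ with $\bar T(w_j,x)=\tau_j+\sum_er_{je}x_e$ for all matchings. Thus

$$\bar T(\theta,x)=\sum_j\lambda_j(\theta)\Big(\tau_j+\sum_er_{je}x_e\Big). \tag{5}$$

Since $C$ is live, $\bar T(\theta,x)\le4Kh^2$ for some $\theta\in C$ and some $x$. At that $\theta$ we have $\sum_j\lambda_j(\tau_j+Kh^2)\le5Kh^2$. All terms are nonnegative, so every $\tau_j\le40Kh^2$.

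Now truncate the reduced costs at $24Kh^2$:

$$T_C(\theta,x)=T_B(\theta,x)-\sum_j\lambda_j(\theta)\sum_e\max(r_{je}-24Kh^2,0)\,x_e .$$

On the simplex, $T_C\le T_B\le G$. Moreover, $T_C$ is within $Kh^2$ of the right side of (5) with each $r_{je}$ replaced by $\min(r_{je},24Kh^2)$. Since $x$ has $n$ ones, $T_C\le(41+24n)Kh^2$. This proves property 2.

If $x$ uses no truncated cost, then $T_C(\cdot,x)=T_B(\cdot,x)$, and property 1 is inherited. Otherwise, on $z+h[-1,1]^p$,

$$T_C\ge-Kh^2+\tfrac18\cdot24Kh^2-Kh^2=Kh^2 .\qquad\blacksquare$$

*Proof of Theorem 1.* We first choose a prime. In each chart and level, the live cells have $O(Wb^p)$ children. Multiply the absolute differences of the indices of all pairs of these children, over all charts and levels. The product is a positive integer below $2^Q$, so one of the first $Q$ primes $q$ does not divide it. Fix this $q$. Within each chart and level, the children of live cells then have distinct residues.

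Call a state *live* if it is the residue of a live cell $C$, which is then unique. Attach to that state the functional $T_C^z$, where $z$ is the center of $C$. To every other state of level $\ell$ attach $Kh_\ell^2\,\mu$. Write $V_s$ for the functional attached to $s$. For an arc $a$ from $s$ to $s'$, define

$$D_a(Z)=V_s(S_aZ)-V_{s'}(Z).$$

For any feasible solution, the conservation constraints for the prime $q$ telescope to

$$\text{objective}-F^\star=\sum_aD_a(Z_a)+\sum_{a\text{ entering level }L}V_{\mathrm{head}(a)}(Z_a). \tag{6}$$

Let $a$ enter level $\ell$, and put $h=h_\ell$. We bound $D_a$ on a generator $yx^T$ of $\mathcal K_\ell$, using (2).

*Case 1: the tail is live and the child selected by $a$ is live.* Call the two cells $B$ and $C$. The difference $T_B-T_C$ is affine in $\theta$, so it is evaluated exactly. It is nonnegative on $C$. Hence $D_a\ge0$.

*Case 2: the tail is live and the selected child is not.* By the choice of $q$, the head is not live. On the child we have $G>3Kh^2$, so the function $T_B$ of the tail satisfies $T_B\ge\min(G,Kb^2h^2)\ge3Kh^2$ there. By (4),

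$$D_a\ge3Kh^2-Kh^2-Kh^2=Kh^2.$$

*Case 3: the tail is not live.* The head may be live because of a collision. Whether it is or not, its functional is at most $66nKh^2$, by Lemma 1 and (4). Hence $D_a\ge Kb^2h^2-66nKh^2\ge0$.

By Lemma 1 and (4), each functional of level $L$ is at least $-Kh_L^2$ on the generators of $\mathcal K_L$. Writing $h_a$ for the side of the cells at the head of $a$, we obtain from (6)

$$\text{objective}-F^\star\ \ge\ \sum_{a\text{ in Case 2}}Kh_a^2\,\mu(Z_a)-Kh_L^2. \tag{7}$$

In particular, the error is at most $Kh_L^2$.

For the rounding, we first show that $g\le8Kh^2$ throughout a live cell of side $h$. At a root, $g\le\kappa\le K$. In any other live cell, choose $\theta$ and $x$ with $G(\theta,x)\le3Kh^2$. For $\|u\|_\infty\le h$, (3) gives $G(\theta+u,x)+G(\theta-u,x)\le8Kh^2$, and both terms are nonnegative.

An optimal solution has objective at most $F^\star$, so the sum in (7) is at most $Kh_L^2$. A path of the decomposition follows live cells until its first arc $a$ in Case 2. Its final cell then lies inside a live cell of side $bh_a$. A path with no such arc ends in a live cell of side $h_L$. The weighted average of $g$ over the final centers is therefore at most $8(b^2+1)Kh_L^2$. By the choice of $L$, this is at most $\varepsilon\kappa$. $\blacksquare$

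### B. All planar instances

**Corollary 1.** *For problem (1) with $d=2$, a linear program of size $\mathrm{poly}(m,\log(1/\varepsilon))$ has error at most $\varepsilon\kappa$ on every instance. For integer coordinates of $B$ bits, a program of size $\mathrm{poly}(m,B)$ yields an exactly optimal correspondence after rounding.*

*Proof.* Identify points with complex numbers. Then

$$F=\text{const}-2\,\mathrm{Re}(e^{i\theta}z_P),\qquad z_P=\sum_jX_j\overline{(YP)_j}.$$

Put $\zeta=\max_P|z_P|$, so that $\kappa=4\zeta$. By [6, Theorem 2], for $m\ge2$ the convex hull of the $z_P$ has at most $m(m-1)$ vertices.

Let $h\le1/2$ and $E(\theta)\in\mathcal N(h)$. Some vertex $z$ satisfies $\mathrm{Re}(e^{i\theta}z)\ge\zeta(1-2h^2)$. Hence $\theta$ is within $\pi h$ of $-\arg z$, modulo $2\pi$. The width is therefore $O(m^2)$, and Theorem 1 applies.

For integer data each $|z_P|^2$ is an integer. A nonoptimal correspondence thus costs at least $F^\star+1/\zeta$ at every pose. It suffices to take $\varepsilon<1/(4\zeta^2)$, which requires only $\log(1/\varepsilon)=O(B+\log m)$. $\blacksquare$

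### C. Noisy instances

We make the following assumptions.

1. The dimension is $d=3$, and $\Psi_1$ has rank at least two.
2. The model lies in the unit ball, and three of its points form a matrix with least singular value at least $s_0>0$.
3. The images are obtained from arbitrary images $\mathcal I^0$ in the unit ball by adding independent $N(0,\sigma^2)$ noise to each coordinate in the range of $\Psi_i$, where $0<\sigma\le1$.

Let $\rho^2$ be the optimal cost for $\mathcal I^0$.

**Lemma 2.** *Under these assumptions, with probability at least $1-\delta$ the width is at most $\mathrm{poly}(n,1/\delta,1/s_0,1+\rho/\sigma)$.*

*Proof.* See Appendix A. $\blacksquare$

If $\mathcal I^0$ consists of the projections of a posed model together with any clutter, then $\rho=0$. Theorem 1 gives the following.

**Corollary 2.** *In that case, a linear program of size $\mathrm{poly}(n,1/\delta,1/s_0,\log(1/\varepsilon))$ has error at most $\varepsilon\kappa$ and yields a pair of cost at most $F^\star+\varepsilon\kappa$, with probability at least $1-\delta$. The same program serves for every $\sigma\in(0,1]$.*

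## VI. Lower bound

**Theorem 2.** *There are constants $c,C>0$ with the following property. Let $d=3$, $N=1$ and $n=m$, and let $\Psi_1$ be either $\mathrm{diag}(1,1,0)$ or $I$. Suppose that $m^C\le W\le m^{c\log m}$. Every semidefinite relaxation with error at most $\kappa/W$ on all instances of width at most $W$ has size at least $W^c$.*

In this range, Theorems 1 and 2 show that the least size is $W^{\Theta(1)}$ for every accuracy $2^{-W}\le\varepsilon\le1/W$.

The proof needs two results. The first says that one rotation angle can encode $k$ discrete variables.

**Lemma 3.** *Let $k\ge2$, $\nu\ge\max(3^k,40)$ and $m\ge5\nu^6$, and put $V=\{0,\dots,\nu-1\}$. In either setting of Theorem 2, there are $\gamma\ge m^{-O(k)}$ and pairs $(R_v,P_v)$, for $v\in V^k$, with the following property. For any tables $g_{jl}:V^2\to\{0,1\}$, put $\Gamma(v)=\sum_{j<l}g_{jl}(v_j,v_l)$. Then there are an instance in the unit ball and a number $F_0$ such that*

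$$|F(R_v,P_v)-F_0-\gamma\Gamma(v)|\le\gamma m^{-10}\ \text{ for all }v,\qquad F^\star\ge F_0+\gamma\min\Gamma-\gamma m^{-10}.$$

*The model satisfies assumption 2 of Section V-C with $s_0\ge m^{-O(k)}$.*

*Proof.* See Appendix B. $\blacksquare$

For $\psi:\{0,1\}^k\to[0,1]$, let $M^\psi(S,\xi)=\psi(\xi_S)$, where $S$ ranges over the $k$-subsets of $V$ and $\xi$ over $\{0,1\}^V$. A degree-$r$ *pseudo-density* is a function $D$ on $\{0,1\}^k$ with $\mathbb E D=1$ and $\mathbb E\,Du^2\ge0$ for all polynomials $u$ of degree at most $r/2$.

**Theorem 3** ([17, Theorems 3.8 and 5.3], building on [22]). *There is a constant $c_0>0$ such that, if $D$ is a degree-$r$ pseudo-density with $\mathbb E\,D\psi<-\zeta$, where $\zeta\in(0,1]$, and if $\nu\ge2k$, then*

$$\mathrm{rk}_{\rm psd}(M^\psi)\ge\Big(\frac{c_0\zeta\nu}{rk^2\|D\|_\infty\log\nu}\Big)^{r/4}\Big(\frac{\zeta}{\|D\|_\infty}\Big)^{3/2}\sqrt{\mathbb E\,\psi}.$$

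*For odd $k\ge3$ and $\psi_0(\xi)=k^{-2}\big((\sum_j\xi_j-k/2)^2-1/4\big)$, there is a degree-$(k-1)$ pseudo-density with $\mathbb E\,D\psi_0=-1/(4k^2)$ and $\|D\|_\infty\le k^{3/2}$.*

Put $\psi_1=\psi_0+1/(16k^2)$ and take $\zeta=1/(8k^2)$. For large $\nu$ and odd $k\ge 3$ with $3^k\le\nu$, Theorem 3 gives

$$\mathrm{rk}_{\rm psd}(M^{\psi_1})\ge\nu^{k/10}. \tag{8}$$

*Proof of Theorem 2.* Let $\nu=\lfloor(m/5)^{1/6}\rfloor$. Let $k$ be the largest odd integer with $m^{C_2k}\le W$, for a large constant $C_2$. With $C$ large and $c$ small, both $k$ and $m$ are large, and $3^k\le\nu$.

For $\xi\in\{0,1\}^V$, apply Lemma 3 with $g_{jl}(a,a')=1$ exactly when $\xi_a=\xi_{a'}$. Counting the agreeing pairs gives

$$\Gamma(v)=\tfrac14(k-1)^2+k^2\psi_0(\xi_{v_1},\dots,\xi_{v_k})\ \ge\ \tfrac14(k-1)^2 .$$

Perturb the image by Gaussian noise with $\sigma=\gamma m^{-14}$. By Lemma 2 and Markov's inequality, some outcome has width $m^{O(k)}\le W$ and changes every cost by at most $\gamma m^{-10}$. Fix such an outcome for each $\xi$. Its scale is $\kappa=O(m)$, so $\kappa/W\le\gamma m^{-10}$.

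Suppose that a relaxation of size $s$ has the stated accuracy. Its objective for the instance $\xi$ is then at least

$$c_\xi=F_0+\tfrac14\gamma(k-1)^2-3\gamma m^{-10}$$

on $\mathcal S$. Restrict to the smallest face of the semidefinite cone containing $\mathcal S$, so that strong duality holds. On $\mathcal S$, the objective minus $c_\xi$ then has the form $\mathrm{Tr}(A_\xi Z)+t_\xi$, with $A_\xi\succeq0$ and $t_\xi\ge0$. This is the usual factorization argument [21].

Let $v(S)$ list the elements of $S$ in increasing order, and let $F_\xi$ be the cost of the instance $\xi$. The matrix

$$A(S,\xi)=\frac{F_\xi(R_{v(S)},P_{v(S)})-c_\xi}{\gamma k^2}$$

therefore has psd rank at most $s+1$. Also $A=M^{\psi_0}+U$, where the entries of $U$ have absolute value at most $\omega=5m^{-10}/k^2$.

It remains to remove $U$. The cost is an affine function of $R\otimes R$ and $R\otimes P$, so $A$ has rank at most $9m^2+82$. The matrix $M^{\psi_0}$ has rank at most $\nu^2+1$. Hence $r=\mathrm{rank}\,U\le10m^2$.

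Choose $r$ rows $b_1,\dots,b_r$ of $U$ that span a parallelepiped of maximal volume. By Cramer's rule, $U(S,\xi)=\sum_ia_i(S)b_i(\xi)$ with $|a_i|\le1$ and $|b_i|\le\omega$. The identity

$$\omega-a_ib_i=\tfrac12(1-a_i)(\omega+b_i)+\tfrac12(1+a_i)(\omega-b_i)$$

shows that the matrix with entries $r\omega-U(S,\xi)$ has psd rank at most $2r$. Since $r\omega\le1/(16k^2)$, adding this matrix and a nonnegative constant to $A$ produces $M^{\psi_1}$. By (8),

$$s+20m^2+2\ge\nu^{k/10}.$$

As $k$ is large and $\nu^k=W^{\Omega(1)}$, the theorem follows. $\blacksquare$

## VII. Discussion and Conclusion

The size of a convex relaxation for rigid registration is controlled by the quantity that controls branch and bound. Noise and clutter do not prevent a single polynomial-size program from reaching the global optimum to exponential accuracy. The hard instances are those with many separated poses of almost equal cost. Theorem 2 shows that a single projection of a 3D model can already produce them.

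The results have limits. The program (LP) is accurate to $\varepsilon\kappa$ and need not be tight, and its coefficients include sines and cosines of grid angles. We have treated the squared loss and rotations, and not the mixed norm of [1] or translations. The lower bound does not cover programs whose constraints are computed from the data.

Finally, Theorem 2 reaches only $W\le m^{c\log m}$. We do not know whether relaxations of quasi-polynomial size are exponentially accurate on all instances in space.

## Appendix A: Proof of Lemma 2

We use a volume argument of Alexandrov type. It plays the role of the isolation lemmas of smoothed analysis [23].

Regard the images as a point of $\mathbb R^D$, where $D\le3n$. Let $\mathcal M$ be the closed set of images of optimal cost zero. Unmatched points are unconstrained in $\mathcal M$, so $F^\star=\mathrm{dist}(\mathcal I,\mathcal M)^2$. Let $\pi(y)$ be a Borel choice of a nearest point to $y$ in $\mathcal M$. Put

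$$\tau=\frac{\delta}{8(D+\rho^2/\sigma^2)},\qquad\Phi(y)=(1-\tau)y+\tau\pi(y).$$

Suppose that $\mathcal I=\Phi(y)$, and let $w^\star=\pi(y)$. For $w\in\mathcal M$, the expression $\|w-u\|^2-\|w^\star-u\|^2$ is affine in $u$ and nonnegative at $u=y$. Evaluating it at $u=\mathcal I$ shows that $w^\star$ is nearest to $\mathcal I$, and that

$$\|w-\mathcal I\|^2\ge F^\star+\tau\|w-w^\star\|^2\qquad(w\in\mathcal M). \tag{9}$$

We next show that $\mathcal I$ lies in the range of $\Phi$ with high probability. Nearest-point maps are monotone, so $\|\Phi(y)-\Phi(y')\|\ge(1-\tau)\|y-y'\|$. Hence $\Phi$ is injective and multiplies volumes by at least $(1-\tau)^D$. With $r=\|y-\mathcal I^0\|$ we have $\|\Phi(y)-y\|\le\tau(\rho+r)$, and therefore

$$\|\Phi(y)-\mathcal I^0\|^2-r^2\le6\tau(\rho^2+r^2).$$

Integrating the Gaussian density and applying Jensen's inequality gives

$$\Pr[\mathcal I\in\Phi(\mathbb R^D)]\ge(1-\tau)^D\exp\big(-3\tau(D+\rho^2/\sigma^2)\big)\ge1-\delta/2 .$$

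By Markov's inequality, we also have $\kappa=O(n/\delta)$ with probability at least $1-\delta/2$. Assume that both events occur.

Let $R\in\mathcal N(h)$. Take its best matching, and replace the matched image points by the projected model points. This gives $w\in\mathcal M$ with $\|w-\mathcal I\|^2\le F^\star+\kappa h^2$. By (9), each column of $\Psi_1RX$ is within $h\sqrt{\kappa/\tau}$ of a column of $w^\star$.

Classify $R$ by choosing such a column for each of the three model points in assumption 2. There are at most $n^3$ classes. Two rotations in one class satisfy

$$\|\Psi_1(R-R')\|_F=O\big(h\sqrt{\kappa/\tau}/s_0\big).$$

The same bound holds for $\|R-R'\|_F$, because in any oriented orthonormal basis two rows of a rotation determine the third by a cross product. Each class is therefore covered by $O\big((1+\sqrt{\kappa/\tau}/s_0)^3\big)$ balls of radius $h$. $\blacksquare$

## Appendix B: Proof of Lemma 3

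We encode $\Gamma$ first by walks, then by lattice paths, and finally by point sets. Apart from the symbols in Lemma 3, the notation here is local.

### Step 1: Walks

Let $w_0$ be the empty word, and define

$$w_j=w_{j-1}\,U_j\,w_{j-1}\,D_j\,w_{j-1}.$$

The word $w_k$ has even length $J=3^k-1<\nu$. A position $t$ has level $l(t)=j$ if its letter is $U_j$ or $D_j$. Its sign $\sigma_t$ is $+1$ for $U_j$ and $-1$ for $D_j$. Let $N_j\ge2$ be the number of positions of level $j$. Put $\beta_j=\nu^{7(k-j)}$ and $H=k\nu<\nu^2$.

Every letter of level greater than $j$ is followed immediately by a copy of $w_j$, which contains a letter $U_j$. By taking successive differences, we can therefore choose numbers $c_t$, supported on the letters $U$, such that

$$\sum_{t>s,\ l(t)=j}c_t=\frac{2\sigma_s\beta_j\beta_{l(s)}}{N_{l(s)}}\quad\text{whenever }l(s)>j,\qquad|c_t|\le\frac{2\beta_{l(t)}^2}{\nu^7}. \tag{10}$$

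A *walk* is a sequence $y_0=0,y_1,\dots,y_J$ in $\{0,\dots,H\}$. Its steps are $r_t=\sigma_t(y_t-y_{t-1})$. For $\lambda\in\mathbb R$, define

$$\mathcal E_0(y,\lambda)=\lambda^2+\sum_t\Big[\frac{\beta_{l(t)}^2r_t^2-2\lambda\beta_{l(t)}r_t}{N_{l(t)}}+c_tr_ty_{t-1}\Big].$$

A walk is *uniform* if $r_t=v_{l(t)}$ for all $t$ and some $v\in\mathbb Z^k$. Every $v\in V^k$ gives a uniform walk. Put $\lambda_v=\sum_j\beta_jv_j$.

**Claim.** *A uniform walk has $\mathcal E_0=(\lambda-\lambda_v)^2$. Every other walk has $\mathcal E_0\ge1/(4\nu)$ for all $\lambda$.*

Suppose that for each $j<l$ all steps of level $j$ equal $v_j$. Put $\rho=\lambda-\sum_{j<l}\beta_jv_j$. If position $t$ holds $U_j$ with $j<l$, the earlier steps of level at most $j$ cancel in pairs in $y_{t-1}=\sum_{s<t}\sigma_sr_s$. By (10),

$$\sum_{l(t)=j}c_tr_ty_{t-1}=2\beta_jv_j\sum_{l(s)>j}\frac{\beta_{l(s)}r_s}{N_{l(s)}} .$$

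Substituting this for each $j<l$ gives

$$\mathcal E_0=\rho^2+\sum_{l(t)\ge l}\Big[\frac{\beta_{l(t)}^2r_t^2-2\rho\beta_{l(t)}r_t}{N_{l(t)}}+c_tr_ty_{t-1}\Big]. \tag{11}$$

Taking $l=k+1$ proves the first assertion.

For the second, let $l$ be the first level whose steps are not all equal. Write $\beta=\beta_l$, and let $\bar r$ be the mean of those steps. They are integers, so their variance is at least $(N_l-1)/N_l^2\ge1/(2\nu)$. We bound the parts of (11) as follows.

- The term $\rho^2$ and the fractions of level $l$ sum to at least $(\rho-\beta\bar r)^2+\beta^2/(2\nu)$.
- The fractions of higher levels sum to at least $-2|\rho|S$, where $S=2H\beta/\nu^7$.
- The terms containing $c_t$ sum to at least $-2\beta^2/\nu^2$.

Since $|\rho|\le|\rho-\beta\bar r|+\beta H$, it follows that

$$\mathcal E_0\ge\frac{\beta^2}{2\nu}-S^2-2\beta HS-\frac{2\beta^2}{\nu^2}\ge\frac{\beta^2}{2\nu}-\frac{10\beta^2}{\nu^2}\ge\frac1{4\nu}.$$

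This proves the claim.

We now insert the tables. Extend each $g_{jl}$ to $\mathbb Z^2$ by the value $k^2$, and put $\eta=1/(4\nu k^2)$. For $j<l$, let $t$ be the position of the first $U_j$ after the first $U_l$. These positions are distinct. On a uniform walk, $(r_t,y_{t-1})=(v_j,v_l)$.

Let $\mathcal E$ be $\mathcal E_0$ plus the terms $\eta\,g_{jl}(r_t,y_{t-1})$ for all $j<l$. By the claim,

$$\mathcal E\ge\eta\min\Gamma\ \text{ always},\qquad\mathcal E=\eta\Gamma(v)\ \text{ for the uniform walk of $v\in V^k$ at }\lambda=\lambda_v. \tag{12}$$

We can write $\mathcal E=\lambda^2+\sum_tT_t(y_{t-1},y_t)$, with each $T_t$ affine in $\lambda$. For every $\lambda$, with $\beta=\beta_{l(t)}$,

$$T_t(a+1,a'+1)+T_t(a,a')-T_t(a+1,a')-T_t(a,a'+1)\le-\frac{2\beta^2}\nu+\frac{2\beta^2}{\nu^7}+\frac1{2\nu}<0. \tag{13}$$

### Step 2: Lattice paths

Consider paths in a rectangular grid that move right and up, from the bottom left corner to the top right corner. All rightward arcs are present and have weight zero. The columns form consecutive bands $i=0,\dots,J/2$, each with positions $a=0,\dots,H$. The rows of upward arcs are as follows, from bottom to top.

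- Main row $i$ has arcs only in band $i$, and only at $a=0$ when $i=0$. Their weights are $T_{2i}(0,a)+T_{2i+1}(a,H)$, where $T_0=T_{J+1}=0$.
- Between main rows $i$ and $i+1$ are rows labeled $q=H,H-1,\dots,1$. They have arcs in band $i$ of weight $T_{2i+1}(a,q-1)-T_{2i+1}(a,q)$, and arcs in band $i+1$ of weight $T_{2i+2}(q,a)-T_{2i+2}(q-1,a)$.

By (13), the weights of an intermediate row increase with $a$ in band $i$ and decrease with $a$ in band $i+1$.

A path defines a walk. Let $y_{2i}$ be the position at which it crosses main row $i$. Let $y_{2i+1}$ be the number of the following intermediate rows that it crosses in band $i+1$.

The path crosses these rows at positions at least $y_{2i}$ in band $i$, and at most $y_{2i+2}$ in band $i+1$. By monotonicity and telescoping, its weight is at least $\sum_tT_t(y_{t-1},y_t)$. For every walk, equality holds for the path that crosses exactly at those positions. That path does not depend on the tables.

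The grid has at most $\nu^3$ vertices on each side. Each upward arc $e$ has a weight $a_e+b_e\lambda$, with $|a_e|,|b_e|\le m^{O(k)}$.

### Step 3: Point sets

Place the following points in $\mathbb Z^2$.

- For each grid vertex $(i,j)$, an in-point $(4i,4j)$ and an out-point $(4i+1,4j)$.
- For each rightward arc from $(i,j)$, the points $(4i+2,4j)$ and $(4i+3,4j)$.
- For each upward arc from $(i,j)$, the points $(4i+1,4j+1)$, $(4i+1,4j+2)$, $(4i,4j+2)$ and $(4i,4j+3)$.

Delete the in-point of the source $(0,0)$ and the out-point of the sink. Points with even coordinate sum belong to the model, and the others to the image.

In the unit-distance graph, each arc becomes a path with an even number of interior points, from an out-point to an in-point. A perfect matching uses either both of its end edges or neither. In the first case we say that it uses the arc. At each vertex other than the source and sink, either the in-point is matched to the out-point, or one entering arc and one leaving arc are used. The grid is acyclic, so perfect matchings correspond exactly to lattice paths.

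For an upward arc, the model point $(4i,4j+2)$ is matched to its right neighbor if the arc is used, and to its upper neighbor otherwise.

Let $\Lambda=m^{C_3k}$ for a large constant $C_3$. We write $O^*(\cdot)$ for a bound up to a factor $m^{O(k)}$ that does not depend on $C_3$. All points have depth zero, apart from the following changes and additions.

1. For each upward arc $e$, move the model point $(4i,4j+2)$ to
$$\big(4i-a_e/(2\Lambda^2),\ 4j+2,\ -5b_e/2\big).$$
2. Add the *anchors* $(3\Lambda,0,0)$, $(4\Lambda,0,0)$ and $(0,\Lambda^{20},0)$ to both sets.
3. Add model points $(2j,-4)$ and image points $(2j,-5)$, for $j=0,1,2,\dots$, until each set has $m$ points. There is room for $j=0$ and $j=1$, since the grid uses at most $4\nu^6$ model points.
4. Give the model point $(0,-4)$, the *lever*, depth $5\Lambda$. Choose the depth of $(2,-4)$, of size $O^*(1)$, so that $\sum x_iz_i=0$, where $x_i$ and $z_i$ are the first and third coordinates of the model points.

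Let $F_2$ and $F_3$ be the costs for $\Psi_1=\mathrm{diag}(1,1,0)$ and $\Psi_1=I$. Let $R_\theta$ be the rotation about the second axis $e_2$ that sends the first coordinate to $x\cos\theta+z\sin\theta$. Since $3^2+4^2=5^2$ and $\sum x_iz_i=0$,

$$F_3(R_\theta,P)-F_2(R_\theta,P)=\sum_i(z_i\cos\theta-x_i\sin\theta)^2=\sum_iz_i^2+O^*(\sin^2\theta). \tag{14}$$

Extend the matching of a lattice path by pairing equal anchors, and by pairing $(2j,-4)$ with $(2j,-5)$. Call the result a *path matching*.

Put $\lambda=5\Lambda^2\sin\theta$, and suppose that $\lambda=O^*(1)$ and $\cos\theta>0$. The lever then costs $1+\lambda^2/\Lambda^2$ in $F_2$. The point of the arc $e$ is displaced to the left by $(a_e+b_e\lambda)/(2\Lambda^2)+O^*(\Lambda^{-4})$. This changes its cost to first order only if $e$ is used. The point $(2,-4)$ moves by $O^*(\Lambda^{-2})$, perpendicular to its edge. Hence, for a path matching,

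$$F_2(R_\theta,P)=m-3+\Lambda^{-2}\Big(\lambda^2+\sum_{e\text{ used}}(a_e+b_e\lambda)\Big)+O^*(\Lambda^{-4}). \tag{15}$$

We show that, for either cost, these pairs determine the optimum.

*The axis.* The optimum is $O^*(\Lambda^2)$, so at a minimizer every residual is $O^*(\Lambda)$. The two farthest anchors are therefore paired, and $\Lambda^{20}(1-\langle Re_2,e_2\rangle)=O^*(\Lambda)$. Thus $R$ is within $O^*(\Lambda^{-9})$ of some $R_\theta$. Replacing $R$ by $R_\theta$ makes the residual of this anchor zero, and changes the rest of the cost by $O^*(\Lambda^{-7})$. It remains to study a minimizer over the pairs $(R_\theta,P)$.

*The angle.* Comparing with a path matching at $\theta=0$ and using (14), we find that this minimizer satisfies

$$F_2\le m-3+O^*(\sin^2\theta+\Lambda^{-2}). \tag{16}$$

All projected residuals are thus $O^*(1)$. Among $3\Lambda\cos\theta$, $4\Lambda\cos\theta$ and $u=5\Lambda\sin\theta$, two must be within $O^*(1)$ of $3\Lambda$ and $4\Lambda$, and the third must be $O^*(1)$. This forces $u=O^*(1)$ and $\cos\theta>0$. The anchors are therefore paired with their copies.

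*The matching.* Every lattice model point other than the lever now projects to within $O^*(\Lambda^{-2}+|u|/\Lambda)$ of its lattice position. By parity, its squared lattice distance to a lattice image point is either 1 or at least 5. The lever projects to $(u,-4)$, which is at distance at least 1 from every image point.

By (16), all the other lattice model points are therefore matched along unit edges. This leaves $(0,-5)$ for the lever, so $P$ is a path matching. Using (16) once more gives $u^2\le O^*(\Lambda^{-2}+|u|/\Lambda)$. Hence $\lambda=\Lambda u=O^*(1)$, and (15) applies.

Let $F_0=m-3$ for $F_2$, and $F_0=m-3+\sum_iz_i^2$ for $F_3$. By (12), Step 2, (14) and (15),

$$F^\star\ge F_0+\eta\Lambda^{-2}\min\Gamma-O^*(\Lambda^{-4}).$$

Let $R_v$ be the rotation $R_\theta$ with $\lambda=\lambda_v$ and $\cos\theta>0$. Let $P_v$ be the path matching that realizes the uniform walk of $v$. Neither depends on the tables, and

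$$F(R_v,P_v)=F_0+\eta\Lambda^{-2}\Gamma(v)+O^*(\Lambda^{-4}).$$

For large $C_3$, both error terms are at most $\eta\Lambda^{-2}m^{-10}$. Dividing all coordinates by $\Lambda^{20}$ puts the instance in the unit ball and gives $\gamma=\eta\Lambda^{-42}$. The lever and the first and third anchors give $s_0\ge\Lambda^{-20}$. $\blacksquare$
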